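\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=32mm]{geometry}

\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\loc}{{\mathrm{loc}}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A sharp $\pi/2$ law for receding horizon control]{A sharp $\pi/2$ law for receding horizon control of linear evolutions with memory and constrained inputs}
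\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The finite horizon linear quadratic (LQ) problem for parabolic-like evolutions with memory of the inputs was recently solved in feedback form by Acquistapace and Bucci. We ask how much is lost when a feedback of this kind, with a given horizon $T$, is kept running forever. We allow any linear time-invariant evolution with locally integrable impulse response, convex input constraints that admit the zero input, and convex output costs with Lipschitz gradient. Let $\theta(T)$ be the integral, over the horizons longer than $T$, of a bound on the sensitivity of the feedback to the horizon. If $\theta(T)<\pi/2$, the closed-loop cost is at most $1/\cos^2\theta(T)$ times the infinite horizon optimum. If the impulse response is integrable, one can take $\theta(T)\to0$, uniformly in the constraints. In the unconstrained LQ case the optimal costs and gains of all horizons are generated by one linear system of Zakharov--Shabat type, whose coefficient is in bijection with the impulse response. This yields the exact worst-case loss at each horizon, and shows that the bound and the threshold are attained for every integrable sensitivity profile.
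\end{abstract}

\maketitle

\section{Introduction and main result}
The theory of Riccati equations for partial differential equations (PDE) aims at feedback laws that can be put in operation. For equations with memory, laws of Riccati type have been found only in the last few years. A guiding example is the heat equation with memory in a smooth bounded domain $\Omega\subset\R^d$, controlled from the boundary:
\begin{equation}\label{e:heat}
\begin{cases}
w_t=\Delta w+\displaystyle\int_0^tN(t-\sigma)\Delta w(\sigma)\,d\sigma&\text{in }(0,\infty)\times\Omega\\
w=u&\text{on }(0,\infty)\times\partial\Omega\\
w(0)=w_0&\text{in }\Omega.
\end{cases}
\end{equation}
With $*$ denoting convolution in time, it is the case $k=N$ of
\begin{equation}\label{e:full}
w'=Aw+Bu+N*Aw+k*Bu,\qquad w(0)=w_0,
\end{equation}
where $A$ generates an analytic semigroup and $B$ is unbounded. After Pandolfi's work in finite dimensions \cite{Pa} and their own studies with bounded $B$ \cite{AB1,AB2}, Acquistapace and Bucci \cite{AB3} solved the linear quadratic (LQ) problem on a finite interval for \eqref{e:full} with $N=0$. The optimal control is a feedback of the present state and of the past inputs, with gains determined by three coupled quadratic operator equations.

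Such a feedback expires at the final time. The usual remedy is \emph{receding horizon}, or model predictive, control: at each time $t$ one applies the initial value of the control that is optimal on $[t,t+T]$. The procedure also accommodates constraints on $u$. It may, however, destabilize the system, and the basic question is what it guarantees for a \emph{given} horizon $T$.

Our answer involves a single function. Let $V_\tau$ be the optimal cost for the horizon $\tau$, and let $-p_\tau$ be the initial optimal control before it is projected on the constraint set. Suppose that $|\partial_\tau p_\tau|\le\kappa(\tau)(\partial_\tau V_\tau)^{1/2}$ for all data. For linear dynamics and the convex costs specified below, we prove that
\begin{equation}\label{e:informal}
\theta(T):=\int_T^\infty\kappa(\tau)\,d\tau<\frac\pi2
\quad\Longrightarrow\quad
\text{closed-loop cost}\le\frac{V_\infty}{\cos^2\theta(T)}\,.
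\end{equation}
No terminal cost or terminal constraint is used. When the impulse response is integrable, an integrable $\kappa$ exists which serves for all the constraints at once.

Memory of the inputs is what makes \eqref{e:informal} exact. In the LQ case the whole Riccati synthesis is encoded in an operator function $q$ of one variable, and the best $\kappa$ is $|q|$. For ordinary differential equations $q$ belongs to a family with finitely many parameters. Once memory is allowed, \emph{every} locally integrable $q$ occurs. We deduce that for each integrable $\kappa$ there is one system which attains the bound in \eqref{e:informal} at all horizons with $\theta(T)<\pi/2$, and admits no finite bound at the others.

\smallskip
We turn to the closest earlier work. That finite horizon Riccati gains can behave badly as stabilizers has been known at least since \cite{BGPK}. Performance bounds without terminal conditions are derived from controllability-type estimates in \cite{GR,GPSW}, and for PDE in \cite{AK,AR}; the results for PDE give exponential stability, which is not to be expected with slowly fading memory. For unconstrained finite-dimensional systems in discrete time, with a terminal constraint, Lin et al.\ \cite{L1} bound the ratio of the two costs by $1+O(\lambda^T)$ with $\lambda<1$, and point to constraints as an open problem. The idea of deducing performance from summable sensitivities is developed in \cite{L2}. There, constrained problems are given additive regret bounds, under hypotheses near the optimal trajectory. As far as we know, \eqref{e:informal} is new even for unconstrained ordinary differential equations.

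The reduction to $q$ descends from the Chandrasekhar equations \cite{Ka,IP}. The linear system that we obtain is a Zakharov--Shabat, or skew-selfadjoint Dirac, system. For matrix-valued $q$, the bijection that we use is in essence its inverse problem on the half-line \cite{Sa,GKS}. Klaus and Shaw \cite{KS} proved that the scalar system has no eigenvalues when the $L^1$ norm of the potential is at most $\pi/2$, and this suggested the threshold. Our proof of \eqref{e:informal} is not spectral, and so it applies to the nonlinear closed loops produced by constraints. The integrability of $\kappa$ rests on noncommutative Wiener lemmas \cite{BP,Ba,Ja,Ku}, which were applied to monotone nonlinear equations in \cite{Su}.

\subsection{Setup}
We describe the evolution by its input-output relation
\begin{equation}\label{e:io}
y=f+\cG u,\qquad \cG u(t)=\int_0^tg(t-s)u(s)\,ds .
\end{equation}
The \emph{datum} $f$ is an arbitrary element of $C([0,\infty),Y)$. For \eqref{e:full} one has $y=Cw-y_d$, and $f$ collects the contributions of the initial state, of any past inputs and of a target $y_d$. For $0\le\tau\le\infty$ the cost is
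\begin{equation}\label{e:cost}
J_\tau(u,f)=\int_0^\tau\big(\ell(y)+|u|^2+\psi(u)\big)\,dt .
\end{equation}

\begin{assumptions}[Abstract setup]\label{a:ipo}
Let $U,Y$ be nontrivial separable real Hilbert spaces.
\begin{itemize}
\item[A1.] The impulse response $g$ belongs to $L^1_\loc([0,\infty);\cL(U,Y))$.
\item[A2.] The function $\ell\colon Y\to[0,\infty)$ is convex and differentiable, $\ell(0)=0$, and $\Gamma:=\frac12\nabla\ell$ is $1$-Lipschitz.
\item[A3.] The function $\psi\colon U\to[0,\infty]$ is convex and lower semicontinuous, and $\psi(0)=0$.
\end{itemize}
\end{assumptions}

Any other Lipschitz constant in A2.\ can be absorbed in $f$ and $g$. The indicator function of a closed convex set containing $0$ is an admissible $\psi$. By the \emph{LQ case} we mean $\ell(y)=|y|^2$, $\psi=0$.

We write $|\cdot|$ for the norms of vectors and operators at a fixed time, and $\|\cdot\|$ for norms in, and operator norms on, $L^2$ spaces. Laplace transforms are denoted by a hat. For $\beta>1$, $\cJ_\beta$ is the class of functions $m$, extended by zero to $\R$, with $\sup_t(1+|t|)^\beta\int_t^{t+1}|m|<\infty$. It is closed under convolution.

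For finite $\tau$ the functional \eqref{e:cost} is strongly convex and lower semicontinuous on $L^2(0,\tau;U)$. Its minimum $V_\tau(f)$ is attained at the unique control $v_\tau$ which satisfies, on $(0,\tau)$,
\begin{equation}\label{e:os}
v_\tau=\Pi(-\lambda_\tau),\qquad y_\tau=f+\cG v_\tau,\qquad
\lambda_\tau(\sigma)=\int_\sigma^\tau g(\rho-\sigma)^*\Gamma(y_\tau(\rho))\,d\rho ,
\end{equation}
where $\Pi(a)$ is the minimizer of $|v-a|^2+\psi(v)$. By weak compactness, $V_\infty(f):=\sup_\tau V_\tau(f)$ is the minimum of $J_\infty(\cdot,f)$. The functions in \eqref{e:os} are continuous (Proposition~\ref{p:lip}), and we set
\[
p_\tau(f)=\lambda_\tau(0),\qquad \eta_\tau(f)=y_\tau(\tau).
\]
After a control $u$ has acted up to time $t$, the datum for the remaining evolution is
\[
f_t(\sigma)=f(t+\sigma)+\int_0^tg(t+\sigma-s)u(s)\,ds,\qquad\sigma\ge0 .
\]

\begin{problem}[The receding horizon problem]\label{p:rh}
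Given $T>0$ and $f$, find a continuous solution $u=u^T$ of
\begin{equation}\label{e:rh}
u(t)=\Pi\big(-p_T(f_t)\big),\qquad t\ge0 .
\end{equation}
Determine the least constant $\cR(T)\ge1$ such that $J_\infty(u^T,f)\le\cR(T)V_\infty(f)$ for all $f$. If there is none, set $\cR(T)=\infty$.
\end{problem}

In the setting of \cite{AB3}, \eqref{e:rh} is the feedback formula of that paper with the final time placed at $t+T$.

A nonnegative $\kappa\in L^1_\loc[0,\infty)$ is called a \emph{sensitivity bound} if
\begin{equation}\label{e:sens}
|p_{\tau'}(f)-p_\tau(f)|\le\int_\tau^{\tau'}\kappa(\rho)\,\ell(\eta_\rho(f))^{1/2}\,d\rho
\qquad\text{for all $f$ and }0\le\tau<\tau'<\infty .
\end{equation}
We shall see that $\ell(\eta_\tau)=\partial_\tau V_\tau$. As above, $\theta(T)=\int_T^\infty\kappa$.

\subsection{Main results}

\begin{theorem}[Main results]\label{t:main}
Under the Assumptions~\ref{a:ipo} the following statements hold.
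\begin{enumerate}
\item[\textbf{S1.}] Equation \eqref{e:rh} has a unique continuous solution, and sensitivity bounds exist. If one of them has $\theta(T)<\pi/2$, then for all $f$ and $t>0$
\begin{equation}\label{e:law}
J_t(u^T,f)\le V_{t+T}(f)+\tan^2\theta(T)\,\big[V_{t+T}(f)-V_T(f)\big].
\end{equation}
In particular, $\cR(T)\le1/\cos^2\theta(T)$.

\smallskip
\item[\textbf{S2.}] Let $g$ be integrable on $(0,\infty)$. Then there is an integrable sensitivity bound independent of $\ell$ and $\psi$, so that $\cR(T)\to1$ as $T\to\infty$, uniformly in $\ell$ and $\psi$. If $g\in\cJ_\beta$, then $\cR(T)-1=O(T^{2-2\beta})$. If $\theta(T)<\pi/2$, $V_\infty(f)<\infty$ and $f(t)\to0$ as $t\to\infty$, then $u^T(t)\to0$.
\end{enumerate}
In the LQ case, the following hold as well.
\begin{enumerate}
\item[\textbf{S3.}] There is a unique $q\in L^1_\loc([0,\infty);\cL(U,Y))$ such that, for all $f$ and all continuous $u$, the functions
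\[
\xi(t,r)=u(t)+p_{r-t}(f_t),\qquad\eta(t,r)=\eta_{r-t}(f_t),\qquad0\le t\le r,
\]
solve, in integrated form, the linear system
\begin{equation}\label{e:zs}
\partial_r\xi=q(r-t)^*\eta,\qquad\partial_t\eta=q(r-t)\xi .
\end{equation}
The optimal costs and gains are
\begin{equation}\label{e:gram}
V_\tau(f)=\int_0^\tau|\eta(0,r)|^2\,dr,\qquad p_\tau(f)=\int_0^\tau q(r)^*\eta(0,r)\,dr,
\end{equation}
and $|q|$ is the least sensitivity bound. For each finite $L$, the map $g\mapsto q$ induces a homeomorphism of $L^1(0,L;\cL(U,Y))$ onto itself.

\smallskip
\item[\textbf{S4.}] Let $g_T$ be the impulse response whose coefficient is $q(T+\cdot)$, and let $\cG_T$ be the convolution with $g_T$ on $L^2(0,\infty)$. Then, for every $T>0$,
\[
\cR(T)=1+\|\cG_T\|^2\in[1,\infty].
\]

\item[\textbf{S5.}] \textup{(a)} For every nonnegative $\kappa\in L^1(0,\infty)$ there is a scalar $g$ whose least sensitivity bound is $\kappa$ and such that, for all $T>0$,
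\begin{equation}\label{e:exact}
\cR(T)=\begin{cases}1/\cos^2\theta(T)&\text{if }\theta(T)<\pi/2\\ \infty&\text{if }\theta(T)\ge\pi/2 .\end{cases}
\end{equation}
If $\kappa\in C^1[0,\infty)$ and $\kappa(0)>0$, this $g$ is the impulse response of a scalar equation $w'=Bu+k*Bu$ with continuous $k$.

\noindent
\textup{(b)} Let $g$ be integrable, with $t^\beta g(t)\to g_\infty\ne0$ in norm for some $\beta>1$. There is $c>0$ such that, for large $T$, no map $f\mapsto u$ for which $u|_{(0,t)}$ depends only on $f|_{[0,t+T]}$ achieves $J_\infty(u,f)\le(1+cT^{2-2\beta})V_\infty(f)$ for all $f$.

\smallskip
\item[\textbf{S6.}] Let $g(t)=B^*e^{At}B$ be integrable, with $A=A^*\le0$ and $B\in\cL(U,[\mathcal D(A)]')$. Then $\cR(T)$ is finite for every $T>0$ and is nonincreasing in $T$. If $U=\R$, it equals $1/\cos^2\theta(T)$ with $\kappa=|q|$.
\end{enumerate}
\end{theorem}

For the equations we started from, the theorem has the following consequence.

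\begin{corollary}\label{c:pde}
Let $A$ generate an analytic semigroup on a separable Hilbert space $\cH$. Assume that $(\omega_0-A)^{-\gamma}B\in\cL(U,\cH)$ for large $\omega_0$ and some $\gamma\in(0,1)$, and that $C\in\cL(\cH,Y)$. Let the scalar kernel $N$ and the $\cL(\cH)$-valued kernel $k$ be locally integrable, with $k$ commuting with the semigroup. Then, for continuous $y_d$, the output $y=Cw-y_d$ of \eqref{e:full} has the form \eqref{e:io} and A1.\ holds.

Assume in addition that $N$ and $k$ are integrable and that
\begin{equation}\label{e:stable}
1+\hat N(s)\ne0,\qquad \frac{s}{1+\hat N(s)}\notin\sigma(A)\qquad\text{for }\re s\ge0 .
\end{equation}
Then $g$ is integrable, and $g\in\cJ_\beta$ if $N,k\in\cJ_\beta$. Thus S2.\ applies. If $\theta(T)<\pi/2$ and $y_d$ is square integrable and vanishes at infinity, the closed-loop state tends to $0$ for every $w_0\in\cH$.
\end{corollary}

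Condition \eqref{e:stable} holds for \eqref{e:heat} whenever $\re\hat N\ge0$ on $\re s\ge0$, for instance when $N$ is integrable and completely monotone. Pointwise constraints such as $|u(t,x)|\le1$ or $u(t,x)\ge0$ are allowed. Statement S6.\ covers the equation $w_t=\Delta w-w$ with control of the boundary flux and observation of the boundary temperature.

\begin{remark}[The Riccati operators]
A state of \cite{AB3}, which consists of an initial value and a history of inputs, determines a continuous datum $f$. The quadratic form built there from the operators $P_0,P_1,P_2$ is $V_\tau(f)$, where $\tau$ is the time to go. By \eqref{e:gram}, once $q$ is known this form and the gains are obtained for all horizons from the linear system \eqref{e:zs}, with $\xi(t,t)=0$ and $\eta(t,t)=f(t)$.
\end{remark}

\begin{remark}[The memoryless case]
For matrices $A,B,C$, let $P'=A^*P+PA+C^*C-PBB^*P$ with $P(0)=0$. Lemma~\ref{l:cont} below gives $q^*q=B^*P'B$, so the condition in S1.\ reads
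\[
\int_T^\infty|B^*P'(\tau)B|^{1/2}\,d\tau<\frac\pi2 .
\]
For $w'=aw+u$ and $C=1$ one finds $P(\tau)=a+\nu\tanh\nu(\tau-\tau_0)$, where $\nu=\sqrt{1+a^2}$ and $\tanh\nu\tau_0=a/\nu$. The closed loop is then $w'=-\nu\cos\theta(T)\,w$, which is asymptotically stable exactly when $\theta(T)<\pi/2$. For a general system we claim only that the condition is sufficient. In the LQ case the exact criterion for $\cR(T)<\infty$ is given by S4.
\end{remark}

\subsection{An outline of the paper}
Section~\ref{s:prereq} contains pointwise estimates for the optimality system. Statements S1.\ and S2.\ are proved in Section~\ref{s:law}, statement S3.\ in Section~\ref{s:zs}, and S4.--S6.\ in Section~\ref{s:exact}. Section~\ref{s:pde} deals with equation \eqref{e:full}. The Appendix provides the uniform Wiener lemma that we need.

\section{Prerequisite sensitivity estimates}\label{s:prereq}
On an interval $(0,\tau)$, consider the optimality system with a source in each equation:
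\begin{equation}\label{e:source}
y=f+\cG\,\Pi(-\lambda),\qquad\lambda=e+\cG^*\Gamma(y).
\end{equation}

\begin{proposition}\label{p:lip}
Let $0<L\le\infty$ and $|g|\le m$ on $(0,L)$, with $m\in L^1(0,L)$. There is a nonnegative even $\mu\in L^1(\R)$, depending only on $m$, with the following property. For finite $\tau\le L$, the $L^2$ solutions of \eqref{e:source} with continuous $(f,e)$ are continuous, and the difference of any two satisfies
\begin{equation}\label{e:lip}
|(\delta y,\delta\lambda)|\le|(\delta f,\delta e)|+\mu*|(\delta f,\delta e)|\qquad\text{on }[0,\tau].
\end{equation}
If $m\in\cJ_\beta$, then $\mu\in\cJ_\beta$.
\end{proposition}

\begin{proof}
The maps $\Pi$ and $\Gamma$ vanish at $0$ and are firmly nonexpansive, the latter by the Baillon--Haddad theorem \cite{BC}. That is, an increment $a$ of the argument produces an increment $d$ with $|d|^2\le(d,a)$. Put $D=(\cdot,d)\,d/(d,a)$, or $D=0$ if $d=0$. Then $Da=d$ and $0\le D\le I$. Doing this at each time for both maps, we obtain
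\[
(I+SD)\binom{\delta y}{\delta\lambda}=\binom{\delta f}{\delta e},\qquad
S=\begin{pmatrix}0&\cG\\-\cG^*&0\end{pmatrix},
\]
where $D$ is now a multiplication operator with $0\le D\le I$. Since $S$ is skew-adjoint, the inverse
\[
(I+SD)^{-1}=I-SD^{1/2}(I+D^{1/2}SD^{1/2})^{-1}D^{1/2}
\]
exists and has norm at most $1+\int m$. The kernel of $SD$ is bounded by $m(|t-s|)$, so Lemma~\ref{l:wiener} gives \eqref{e:lip} almost everywhere. Comparison with the zero solution shows that $y$ and $\lambda$ are bounded. By \eqref{e:source} they are then continuous, and \eqref{e:lip} holds everywhere.
\end{proof}

\begin{corollary}\label{c:sens}
In the setting of Proposition~\ref{p:lip}, $y_\tau(\sigma)$ and $\lambda_\tau(\sigma)$ are jointly continuous in $(\tau,\sigma)$. They are Lipschitz in $f$ for the supremum norm, uniformly for $\tau\le L$. Moreover, \eqref{e:sens} holds for $\tau'\le L$ with $\kappa=m+\mu*m$.
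\end{corollary}

\begin{proof}
The Lipschitz property is contained in \eqref{e:lip}. For $\tau<\tau'$, the restriction of $(y_{\tau'},\lambda_{\tau'})$ to $[0,\tau]$ solves \eqref{e:source} with
\begin{equation}\label{e:e}
e(\sigma)=\int_\tau^{\tau'}g(\rho-\sigma)^*\Gamma(y_{\tau'}(\rho))\,d\rho .
\end{equation}
Here $\sup|e|=o(1)\sup_{[0,\tau']}|f|$ as $\tau'-\tau\to0$. Also, $\cG$ and $\cG^*$ map bounded sets of $L^\infty$ to equicontinuous sets. Joint continuity follows from \eqref{e:lip}. The same inequality at $\sigma=0$ gives
\[
|p_{\tau'}(f)-p_\tau(f)|\le\int_\tau^{\tau'}(m+\mu*m)(\rho)\,|\Gamma(y_{\tau'}(\rho))|\,d\rho .
\]
Summing over finer and finer partitions of $[\tau,\tau']$, we may replace $y_{\tau'}(\rho)$ by $y_\rho(\rho)=\eta_\rho(f)$. Finally, A2.\ implies
\begin{equation}\label{e:taylor}
0\le\ell(y+d)-\ell(y)-2(\Gamma(y),d)\le|d|^2 ,
\end{equation}
and the choice $d=-\Gamma(y)$ yields $|\Gamma(y)|^2\le\ell(y)$.
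\end{proof}

\section{The $\pi/2$ law. Proof of statements S1.\ and S2.}\label{s:law}

\subsection{A value function of two times}
Fix $f$, and a control $u$ such that $u$ and $\psi(u)$ are finite and continuous. For $0\le t\le r$ let
\[
\cV(t,r)=J_t(u,f)+V_{r-t}(f_t).
\]
This is the minimum of $J_r(\cdot,f)$ among the controls that agree with $u$ on $(0,t)$. Hence
\begin{equation}\label{e:sandwich}
\cV(0,r)=V_r(f),\qquad J_t(u,f)\le\cV(t,r)\le J_r(u,f).
\end{equation}
The functions $p(t,r)=p_{r-t}(f_t)$ and $\eta(t,r)=\eta_{r-t}(f_t)$ are continuous by Corollary~\ref{c:sens}. Set
\[
h(v,p)=|v+p|^2+\psi(v),\qquad\Xi(v,p)=h(v,p)-h(\Pi(-p),p).
\]
Strong convexity gives $\Xi(v,p)\ge|v-\Pi(-p)|^2$. The formula for the gradient of a Moreau envelope \cite{BC} gives $\nabla_p\Xi(v,p)=2(v-\Pi(-p))$. Therefore
\begin{equation}\label{e:onelip}
p\mapsto\Xi(v,p)^{1/2}\quad\text{is $1$-Lipschitz whenever $\psi(v)<\infty$.}
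\end{equation}

\begin{lemma}\label{l:V}
The function $\cV$ is of class $C^1$, with
\[
\partial_r\cV(t,r)=\ell(\eta(t,r)),\qquad\partial_t\cV(t,r)=\Xi(u(t),p(t,r)).
\]
\end{lemma}

\begin{proof}
Let $v^{t,r}$ be the control that attains $\cV(t,r)$, extended by zero after $r$. Let $y^{t,r}$ be its output, and $\lambda^{t,r}=\cG^*\Gamma(y^{t,r})$ on $[0,r]$. For bounded $r$ these controls are uniformly bounded, so the functions $y^{t,r}$ and $\lambda^{t,r}$ are bounded and equicontinuous. Note that $y^{t,r}(r)=\eta(t,r)$ and $\lambda^{t,r}(t)=p(t,r)$.

For $r<r'$, use each minimizer as a competitor in the other problem. This gives
\[
\int_r^{r'}\ell(y^{t,r'})\le\cV(t,r')-\cV(t,r)\le\int_r^{r'}\ell(y^{t,r}),
\]
and the first formula follows.

Now let $t<t'\le r$. If $d$ is uniformly bounded and supported in $[t,t']$, then $\|\cG d\|^2\le\|\cG d\|_{L^1}\|\cG d\|_{L^\infty}=o(t'-t)$. By \eqref{e:taylor}, with $\lambda=\cG^*\Gamma(f+\cG v)$,
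\[
J_r(v+d,f)-J_r(v,f)=\int_t^{t'}\big[h(v+d,\lambda)-h(v,\lambda)\big]+o(t'-t).
\]
We apply this twice on $[t,t']$: first replacing $v^{t,r}$ by $u$, then replacing $v^{t',r}$ by $\Pi(-\lambda^{t',r})$. The result is
\[
\int_t^{t'}\Xi(u,\lambda^{t',r})-o(t'-t)\le\cV(t',r)-\cV(t,r)\le\int_t^{t'}\Xi(u,\lambda^{t,r})+o(t'-t),
\]
which proves the second formula. Both derivatives are continuous.
\end{proof}

\subsection{The rotation estimate}
Equation \eqref{e:rh} says that $\partial_t\cV=0$ on the line $r=t+T$. We move this line upwards. The $L^2$ norms of $(\partial_t\cV)^{1/2}$ and $(\partial_r\cV)^{1/2}$ along it are the coordinates of a point in a fixed disc, and $\kappa$ limits the speed at which an associated angle can grow. The argument applies to any control, so it also covers inexact solutions of \eqref{e:rh}.

\begin{proposition}\label{p:rot}
Let $\theta=\theta(T)<\pi/2$, $t_1>0$ and $L=t_1+T$. Then
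\[
\cos\theta\,\big[\cV(t_1,L)-V_T(f)\big]^{1/2}\le\big[V_L(f)-V_T(f)\big]^{1/2}
+\Big(\int_0^{t_1}\Xi\big(u(t),p_T(f_t)\big)\,dt\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
Put $E=[\cV(t_1,L)-V_T]^{1/2}$ and $W=[V_L-V_T]^{1/2}$. We may assume $E>0$. For $T\le\tau\le L$ define $X,Z\ge0$ by
\[
X(\tau)^2=\int_0^{t_1}(\partial_t\cV)\big(t,\min\{t+\tau,L\}\big)\,dt,\qquad
Z(\tau)^2=\int_0^{L-\tau}(\partial_r\cV)(t,t+\tau)\,dt .
\]
Integrate $d\cV$ along the broken line from $(0,\tau)$ through $(L-\tau,L)$ to $(t_1,L)$. We find
\begin{equation}\label{e:disc}
X(\tau)^2+Z(\tau)^2=\cV(t_1,L)-V_\tau\le E^2,\qquad X(L)^2=E^2-W^2 .
\end{equation}
By Lemma~\ref{l:V}, \eqref{e:onelip} and \eqref{e:sens} for the datum $f_t$, the square root of the integrand of $X^2$ changes between $\tau$ and $\tau'$ by at most
\[
\int_\tau^{\tau'}\kappa(\rho)\,(\partial_r\cV)(t,t+\rho)^{1/2}\,\mathbf 1_{\{t+\rho\le L\}}\,d\rho .
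\]
Minkowski's inequality gives $|X(\tau')-X(\tau)|\le\int_\tau^{\tau'}\kappa Z$. Thus $X$ is absolutely continuous and, by \eqref{e:disc}, $X'\le\kappa\sqrt{E^2-X^2}$. For $E'>E$ the derivative of $\arcsin(X/E')$ is therefore at most $\kappa$. Integrating and letting $E'\downarrow E$, we obtain
\[
\frac\pi2-\arcsin\frac WE=\arcsin\frac{X(L)}E\le\arcsin\frac{X(T)}E+\theta .
\]
The function $a\mapsto\sin\min\{a,\pi/2\}$ is nondecreasing and subadditive on $[0,\infty)$. Hence $\cos\theta\le(W+X(T))/E$, which is the claim.
\end{proof}

\begin{proof}[Proof of S1]
The map $p_T$ is Lipschitz on $C([0,T],Y)$, and $\sup_{\sigma\le T}\int_\sigma^{\sigma+\delta}|g|\to0$ as $\delta\to0$. The contraction principle therefore solves \eqref{e:rh} uniquely, on successive intervals of a fixed length. The function $\psi(u^T)$ is continuous, because $h(\Pi(-p),p)$ is continuous in $p$. Corollary~\ref{c:sens} with $L=n$ supplies a sensitivity bound on $[n-1,n)$, for each $n$.

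For $u=u^T$ the last term in Proposition~\ref{p:rot} vanishes. Together with \eqref{e:sandwich} this gives
\[
J_t(u^T,f)\le V_T+\frac{V_{t+T}-V_T}{\cos^2\theta(T)},
\]
which is \eqref{e:law}. Let $t\to\infty$ to bound $\cR(T)$.
\end{proof}

\begin{proof}[Proof of S2]
Apply Corollary~\ref{c:sens} with $L=\infty$ and $m=|g|$. The resulting $\kappa$ is integrable and does not depend on $\ell$ or $\psi$. If $g\in\cJ_\beta$, then $\kappa\in\cJ_\beta$ and $\theta(T)=O(T^{1-\beta})$. The assertions on $\cR$ follow from $\cR-1\le\tan^2\theta$.

Under the last hypotheses, $u=u^T$ belongs to $L^2(0,\infty;U)$ by S1. Moreover $|u(t)|\le c\sup_{[0,T]}|f_t|$. Split $|g|$ into a bounded function with compact support and a function whose integral is at most $1/(2c)$. Since $u\in L^2$, this gives
\[
|u(t)|\le\varepsilon(t)+c\sup_{\sigma\le T}\int_0^tm_1(t+\sigma-s)|u(s)|\,ds,\qquad c\int m_1\le\frac12,
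\]
with $\varepsilon$ bounded and vanishing at infinity. It follows first that $u$ is bounded, and then that $\limsup|u|\le\frac12\limsup|u|$. Hence $u(t)\to0$.
\end{proof}

\section{From the Riccati synthesis to a linear system. Proof of statement S3.}\label{s:zs}
In this section and the next we are in the LQ case. The maps $p_\tau$ and $\eta_\tau$ are then linear.

\subsection{The system with a given coefficient}
For a continuous solution of \eqref{e:zs} we write
\[
u(t)=\xi(t,t),\qquad y(t)=\eta(t,t),\qquad\phi(r)=\eta(0,r).
\]
For a fixed finite $L$, let $\|q\|_\omega=\int_0^Le^{-\omega t}|q(t)|\,dt$.

\begin{lemma}\label{l:zs}
Let $q$ be locally integrable.
\begin{enumerate}
\item[(i)] Either of the continuous pairs $(u,y)$ and $(u,\phi)$ may be prescribed arbitrarily, and determines a unique continuous solution of \eqref{e:zs}.
\item[(ii)] There is a locally integrable kernel $\Psi(q)$ such that $y=\Psi(q)*u$ whenever $\phi=0$. Its restriction to $(0,L)$ depends only on that of $q$. If $q\in C^1$, then $\Psi(q)\in C^1$ and $\Psi(q)(0)=q(0)$.
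\item[(iii)] For each $m\in L^1(0,L)$ there is $\omega$ such that, whenever $|q|,|\tilde q|\le m$,
\[
\tfrac12\|q-\tilde q\|_\omega\le\|\Psi(q)-\Psi(\tilde q)\|_\omega\le\tfrac32\|q-\tilde q\|_\omega .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|q|\le m$ on $(0,L)$ and $M=\int_0^Lm$. The quantity $\varepsilon=\sup_\tau\int_0^Le^{-\omega|s-\tau|}m(s)\,ds\le M$ tends to $0$ as $\omega\to\infty$. The integrated system consists of
\[
\xi(t,r)=u(t)+\int_t^rq(\rho-t)^*\eta(t,\rho)\,d\rho
\]
and either of
\[
\eta(t,r)=y(r)-\int_t^rq(r-s)\xi(s,r)\,ds,\qquad\eta(t,r)=\phi(r)+\int_0^tq(r-s)\xi(s,r)\,ds .
\]
On $\{0\le t\le r\le L\}$ use the supremum norm with weight $e^{-\omega(r-t)}$ in the first case and $e^{-\omega(r+t)}$ in the second. The integral operators have norm at most $\varepsilon$, and (i) follows.

For $\phi=0$ the Neumann series reads
\[
y(t)=\sum_{n\ge0}\int_{D_n}q(\tau_1)q(\tau_2)^*q(\tau_3)\cdots q(\tau_{2n+1})\,u(t-\mathsf t)\,d\tau ,
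\]
where $u=0$ at negative times and
\[
D_n=\{\tau\in(0,\infty)^{2n+1}:\tau_1>\tau_2<\tau_3>\dots<\tau_{2n+1}\},\qquad
\mathsf t=\tau_1-\tau_2+\dots+\tau_{2n+1}.
\]
By Fubini's theorem the $n$-th term is $\Psi_n(q)*u$ for a kernel $\Psi_n(q)$, with $\Psi_0(q)=q$. For each index $j$,
\begin{equation}\label{e:t}
\mathsf t=\tau_j+\sum_{i\text{ odd},\,i<j}(\tau_i-\tau_{i+1})+\sum_{i\text{ odd},\,i>j}(\tau_i-\tau_{i-1}),
\end{equation}
and all the brackets are positive. In particular $\tau_j\le\mathsf t$, which gives the assertion on restrictions.

Expand $\Psi_n(q)-\Psi_n(\tilde q)$ into $2n+1$ terms, the $j$-th containing $(q-\tilde q)(\tau_j)$. In that term factor $e^{-\omega\mathsf t}$ according to \eqref{e:t}. Integration in each $\tau_i$ with $i\ne j$ odd contributes at most $\varepsilon$, and there are at least $n$ such indices. Each remaining $i\ne j$ contributes at most $M$. Hence
\[
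\|\Psi_n(q)-\Psi_n(\tilde q)\|_\omega\le(2n+1)(M\varepsilon)^n\|q-\tilde q\|_\omega .
\]
For large $\omega$ this proves the convergence of $\Psi=\sum\Psi_n$, as well as (iii).

Finally, by scaling, $\Psi_n(q)(t)$ is $t^{2n}$ times the integral of $q(t\tau_1)q(t\tau_2)^*\cdots q(t\tau_{2n+1})$ over $D_n\cap\{\mathsf t=1\}$, with respect to $d\tau_1\dots d\tau_{2n}$. On this set the $n$ ascents of the sequence $0,\tau_1,\dots,\tau_{2n}$ have sum at most $1$, and so do its $n$ descents. Its volume is therefore at most $(n!)^{-2}$. If $q\in C^1$, the series converges in $C^1[0,L]$.
\end{proof}

\subsection{The coefficient of a given system}
For continuous $g$, the coefficient is the final value of the optimal output that follows an impulse.

\begin{lemma}\label{l:cont}
Let $g$ be continuous, and define $q(\tau)a=\eta_\tau(g(\cdot)a)$ for $a\in U$. Then $q$ is continuous, and the functions $\xi,\eta$ of S3.\ solve \eqref{e:zs}. If $|g|\le m$ on $(0,L)$, then $|q|\le m+\mu*m$ there.
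\end{lemma}

\begin{proof}
The proof of Corollary~\ref{c:sens} is uniform over the data $g(\cdot)a$ with $|a|\le1$, so $q$ is norm continuous.

Let $t<t'<r$ and $v=v^{t,r}$. If $u$ is replaced by $v$ on $[t,t']$, the optimal continuation from time $t'$ is still $v$. By linearity,
\[
\eta(t',r)-\eta(t,r)=\eta_{r-t'}\Big(\int_t^{t'}g(t'+\cdot-s)(u-v)(s)\,ds\Big).
\]
Since $u(t)-v(t+)=\xi(t,r)$, the right derivative of $\eta(\cdot,r)$ is $q(r-t)\xi(t,r)$. It is continuous, so the second equation in \eqref{e:zs} holds.

On $(0,\tau)$ set $\Lambda=I+\cG^*\cG$, so that $\Lambda^{-1}=I-\cG^*(I+\cG\cG^*)^{-1}\cG$. The optimal control for the datum $g(\cdot)a$ is $v_a=-\cG^*(I+\cG\cG^*)^{-1}g(\cdot)a$. Hence, for continuous $e$,
\[
\big((\Lambda^{-1}e)(0),a\big)=(e(0),a)+\int_0^\tau(e,v_a)\,d\sigma .
\]
For $e=g(\tau-\cdot)^*b$ with $b\in Y$, the right side is $(b,g(\tau)a+\cG v_a(\tau))=(b,q(\tau)a)$. Thus
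\begin{equation}\label{e:dual}
q(\tau)^*b=\big[\Lambda^{-1}g(\tau-\cdot)^*b\big](0),
\end{equation}
and \eqref{e:lip} gives the bound on $|q|$. Moreover $p_{\tau'}-p_\tau=(\Lambda^{-1}e)(0)$ with $e$ as in \eqref{e:e}, and $e=(\tau'-\tau)[g(\tau-\cdot)^*\eta_\tau+o(1)]$ uniformly. By \eqref{e:dual}, $\partial_\tau p_\tau=q(\tau)^*\eta_\tau$. For the datum $f_t$ this is the first equation in \eqref{e:zs}.
\end{proof}

\begin{proof}[Proof of S3]
If $q$ has the property stated in S3., the choice $f=0$ shows that $\Psi(q)=g$. By Lemma~\ref{l:zs}(iii) the map $\Psi$ is injective, so $q$ is unique.

For existence, fix $L$ and choose continuous kernels $g^j\to g$ in $L^1(0,L)$ with a common integrable majorant. By Lemma~\ref{l:cont} their coefficients $q^j$ also have a common integrable majorant, and $\Psi(q^j)=g^j$. By Lemma~\ref{l:zs}(iii), $q^j$ converges in $L^1(0,L)$ to some $q$ with $\Psi(q)=g$. The limits for different $L$ agree, by injectivity.

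The optimality system for $g$ can be read as \eqref{e:source} for $g^j$, with the additional sources $(\cG-\cG^j)v_\tau$ and $(\cG-\cG^j)^*y_\tau$. These tend to $0$ uniformly, and so does the change in $f_t$. By \eqref{e:lip}, $(\xi^j,\eta^j)\to(\xi,\eta)$ uniformly for $r\le L$. We can thus pass to the limit in the integrated form of \eqref{e:zs}. The formulas \eqref{e:gram} follow from Lemma~\ref{l:V} and from \eqref{e:zs} at $t=0$.

Every continuous solution of \eqref{e:zs} arises in this way. Indeed, by Lemma~\ref{l:zs}(i) it coincides with the solution produced by the control $u$ and the datum $f=y-\cG u$. In particular,
\begin{equation}\label{e:onto}
\text{every continuous $\phi$ has the form }\phi(r)=\eta_r(f)\text{ for some datum }f .
\end{equation}
Taking constant functions $\phi$ in \eqref{e:gram} and \eqref{e:sens}, we see that $|q|\le\kappa$ a.e.\ for every sensitivity bound $\kappa$. By \eqref{e:gram}, $|q|$ is itself a sensitivity bound.

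We have shown that $\Psi$ is a bijection of $L^1(0,L;\cL(U,Y))$ whose inverse is $g\mapsto q$. By Corollary~\ref{c:sens}, $|g|\le m$ implies $|q|\le m+\mu*m$. Every convergent sequence in $L^1$ has a subsequence with an integrable majorant. Lemma~\ref{l:zs}(iii) therefore shows that $\Psi$ and its inverse are continuous.
\end{proof}

\section{The exact loss. Proofs of statements S4.--S6.}\label{s:exact}

\subsection{Shifting the coefficient}
We show that using the horizon $T$ on $g$ is, in the worst case, exactly as costly as not controlling $g_T$ at all.

\begin{proof}[Proof of S4]
Let $\tilde V$ denote the optimal costs for $g_T$. We first claim that the least constant $R$ such that
\begin{equation}\label{e:nothing}
\|z\|^2\le R\,\tilde V_\infty(z)\qquad\text{for all continuous }z
\end{equation}
is $1+\|\cG_T\|^2$. This value is admissible, by the Cauchy--Schwarz inequality applied to $z=y-\cG_Tv$. Conversely, assume \eqref{e:nothing}, so that $R\ge1$. Let $v$ be continuous with compact support, $\|v\|=1$ and $n=\|\cG_Tv\|>0$. The choice $z=-\cG_Tv$ shows that $n$ is finite. For $z=-(1+n^{-2})\cG_Tv$ the control $v$ costs $1+n^{-2}$, whence $R\ge1+n^2$. This proves the claim.

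Now let $u=u^T$, so that $\xi(t,t+T)=0$. The pair $(\xi,\eta)(t,r+T)$ solves \eqref{e:zs} with the coefficient $q(T+\cdot)$ and with zero control. Its datum is therefore $z(t)=\eta(t,t+T)$. By \eqref{e:gram} for both systems,
\[
\tilde V_\infty(z)=\int_T^\infty|\eta(0,r)|^2\,dr,\qquad V_\infty(f)=V_T(f)+\tilde V_\infty(z).
\]
Lemma~\ref{l:V} gives $\cV(t,t+T)=V_T(f)+\int_0^t|z|^2$, and so by \eqref{e:sandwich}
\[
J_\infty(u^T,f)=V_T(f)+\|z\|^2 .
\]
The claim now yields $\cR(T)\le1+\|\cG_T\|^2$.

For the converse, take any continuous $z$. Let $\tilde\phi(r)$ be the final optimal output for $g_T$, the datum $z$ and the horizon $r$. Put $\phi(T+r)=\tilde\phi(r)$ and extend $\phi$ continuously to $[0,T]$ with $\int_0^T|\phi|^2\le\varepsilon$. Let $f$ be given by \eqref{e:onto}. By the uniqueness in Lemma~\ref{l:zs}(i), the closed loop for $f$ has $\eta(t,t+T)=z(t)$. If $\cR(T)$ is finite, it follows that $\|z\|^2\le\cR(T)(\varepsilon+\tilde V_\infty(z))$. Thus \eqref{e:nothing} holds with $R=\cR(T)$.
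\end{proof}

\subsection{Sharpness}
Recall that a bounded causal shift-invariant operator on $L^2(0,\infty)$ acts on Laplace transforms as multiplication by a bounded analytic function on $\re s>0$, whose supremum norm is the norm of the operator \cite{We}. We call this function the transfer function.

\begin{proof}[Proof of S5(a)]
Take $U=Y=\R$ and $g=\Psi(\kappa)$, so that $q=\kappa$. If $\kappa\in C^1$ and $\kappa(0)>0$, Lemma~\ref{l:zs}(ii) allows us to set $B=g(0)$ and $k=g'/B$, which gives the last assertion. In view of S1.\ and S4., it remains to prove that $\theta(T)\le\arctan\|\cG_T\|$ whenever $\cG_T$ is bounded. After a shift of $\kappa$ we may take $T=0$. Let $G$ be the transfer function and $n=\|\cG\|$.

For $s>0$ let $(\alpha_1,\alpha_2)$ solve
\[
\alpha_1'=\kappa\alpha_2,\qquad\alpha_2'=s\alpha_2-\kappa\alpha_1,\qquad\alpha_1(0)=1,\quad\alpha_2(0)=G(s).
\]
Then $(\xi,\eta)=e^{st}(\alpha_1,\alpha_2)(r-t)$ solves \eqref{e:zs}. Its datum $f=G(s)e^{s\cdot}-\cG e^{s\cdot}$ has the Laplace transform $\zeta\mapsto(G(s)-G(\zeta))/(\zeta-s)$. By \eqref{e:gram} and Plancherel's theorem,
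\[
\|\alpha_2\|^2=V_\infty(f)\le\|f\|^2\le2n^2/s .
\]
Since $(\alpha_1^2+\alpha_2^2)'=2s\alpha_2^2$, we get $1\le\alpha_1^2+\alpha_2^2\le c^2:=1+5n^2$. As $\alpha_2$ is bounded, its equation gives $\alpha_2(\tau)=\int_\tau^\infty e^{s(\tau-\rho)}\kappa\alpha_1\,d\rho$.

Let $\vartheta_s(\tau)$ be the continuous polar angle of $(\alpha_1,\alpha_2)$ with $\vartheta_s(0)=\arctan G(s)$. It satisfies
\[
\vartheta_s'=s\sin\vartheta_s\cos\vartheta_s-\kappa,\qquad
|\sin\vartheta_s(\tau)|\le c\int_\tau^\infty e^{s(\tau-\rho)}\kappa(\rho)\,d\rho\le c\,\theta(\tau).
\]
For large $s$ the middle term is less than $1$ for all $\tau$, so $|\vartheta_s|<\pi/2$ throughout. Fix $\tau$ with $c\,\theta(\tau)<1$. By continuity in $s$, we have $|\vartheta_s(\tau)|\le\arcsin(c\,\theta(\tau))$ for all $s>0$. Integrating the equation for $\vartheta_s$ gives
\[
\int_0^\tau\kappa\le\arctan n+\arcsin(c\,\theta(\tau))+\frac{s\tau}2 .
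\]
Let $s\to0$ and then $\tau\to\infty$.
\end{proof}

\begin{proof}[Proof of S5(b)]
Let $G_0=\int_0^\infty g$, and choose $b\in Y$ with $g_\infty^*b\ne0$. Let $\chi\ge0$ be continuous, nonzero and supported in $[3,4]$. Put $\chi_T=\chi(\cdot/T)$ and $f=\chi_T(I+G_0G_0^*)b$. Then $V_\infty(f)\le\|f\|^2=O(T)$. The infinite horizon optimal pair satisfies $u_*=-\cG^*y_*$ and
\[
y_*=(I+\cG\cG^*)^{-1}f=\chi_Tb+o(T^{1/2})\qquad\text{in }L^2 ,
\]
because $g$ is integrable and $\chi_T$ varies slowly.

Consider a map $f\mapsto u$ as in the statement, with a finite ratio of costs. It must send the zero datum to the zero control. For our $f$, its control $u$ and output $y$ therefore vanish on $(0,2T)$. Set
\[
\Delta^2=J_\infty(u,f)-V_\infty(f)=\|u-u_*\|^2+\|y-y_*\|^2 .
\]
Then $\|u+\cG^*y\|=O(\Delta)$. On $(0,T)$ we have $u=0$ and $|\cG^*(\chi_Tb)|\ge c_0T^{1-\beta}$, with $c_0>0$, for large $T$. Also, $\cG^*$ maps $L^2(2T,\infty)$ to $L^2(0,T)$ with norm $O(T^{1-\beta})$. Hence
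\[
c_0T^{3/2-\beta}\le O(\Delta)+O(T^{1-\beta})\big(\Delta+o(T^{1/2})\big).
\]
It follows that $\Delta^2/V_\infty(f)\ge2cT^{2-2\beta}$ for large $T$, with $c>0$ independent of the map.
\end{proof}

\subsection{Symmetric systems}

\begin{proof}[Proof of S6]
Suppose first that $A$ and $B$ are bounded. Starting from these values, solve
\[
A_\tau'=-B_\tau B_\tau^*B_\tau B_\tau^*,\qquad B_\tau'=\tfrac12A_\tau B_\tau .
\]
Then $A_\tau=A_\tau^*\le0$ and $(B_\tau^*B_\tau)'=B_\tau^*A_\tau B_\tau\le0$, so the solution is global. Put $q(\tau)=B_\tau^*B_\tau$. We check that $\Psi(q)=g$.

Given a continuous $u$, let $x(t,0)=\int_0^te^{A(t-s)}Bu(s)\,ds$ and $v(t,0)=u(t)$. Extend these functions to $\tau>0$ by
\[
\partial_\tau x=\tfrac12A_\tau x,\qquad\partial_\tau v=q(\tau)B_\tau^*x .
\]
The defect $d=\partial_tx-A_\tau x-B_\tau v$ satisfies $\partial_\tau d=\frac12A_\tau d$ and vanishes at $\tau=0$, so $d=0$. It follows that $(\partial_t-\partial_\tau)(B_\tau^*x)=qv$. With $\tau=r-t$, the pair $(\xi,\eta)=(v,B_\tau^*x)$ therefore solves \eqref{e:zs}, with $\phi=0$ and $y=g*u$. Thus $\Psi(q)=g$.

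The flow is autonomous, so $g_T(t)=B_T^*e^{A_Tt}B_T$. Its transfer function is $G_T(s)=B_T^*(s-A_T)^{-1}B_T$. For real $s>0$,
\[
\partial_TG_T(s)=B_T^*A_T(s-A_T)^{-1}B_T-G_T(s)q(T)G_T(s)\le0 .
\]
Together with the spectral theorem, this gives for $T<T'$, $s>0$ and $\re\zeta>0$
\begin{equation}\label{e:mono}
0\le G_{T'}(s)\le G_T(s)\le\Big(\int_0^\infty|g|\Big)I,\qquad|G_T(\zeta)|\le|G_T(\re\zeta)| .
\end{equation}

In the general case, restrict $A$ and project $B$ to the spectral subspace of $[-j,0]$. The corresponding kernels satisfy $0\le g^j\le g$ and $g(t)-g^j(t)\le e^{-jt/2}g(t/2)$, so $g^j\to g$ in $L^1$. By S3., $q^j\to q$ and $g_T^j\to g_T$ in $L^1_\loc$. The operators $\cG_T^j$ are uniformly bounded. Hence $\cG_T$ is bounded, and the transfer functions converge in norm at each point, as one sees by using the inputs $e^{-t}a$, $a\in U$. Thus \eqref{e:mono} and $q\ge0$ hold for $g$ too.

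By \eqref{e:mono}, $\|\cG_T\|=\sup_{s>0}|G_T(s)|$ is finite and nonincreasing, and S4.\ gives the first assertion. If $U=\R$, then $q\ge0$ is integrable by S2.\ and S3., and the proof of S5(a) applies to $g=\Psi(q)$.
\end{proof}

\section{Parabolic-like evolutions. Proof of Corollary~\ref{c:pde}}\label{s:pde}
Let $\delta$ be the Dirac mass at $0$, and define the locally integrable kernel $R$ by $(\delta+R)*(\delta+N)=\delta$. Convolution with $\delta+R$ (MacCamy's trick) turns \eqref{e:full} into
\begin{equation}\label{e:maccamy}
w'+R*w'=Aw+(\delta+R)*(\delta+k)*Bu .
\end{equation}
We shall twice use the following consequence of Lemma~\ref{l:wiener}.
\begin{itemize}
\item[(W)] If $a$ is an integrable operator-valued kernel and $I-\hat a(s)$ is invertible for $\re s\ge0$, then the resolvent kernel $\varrho=\sum_{n\ge1}a^{*n}$ is integrable. It lies in $\cJ_\beta$ if $a$ does.
\end{itemize}
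Indeed, $\hat a$ vanishes at infinity, so $(I-\hat a)^{-1}$ is bounded and $\varphi\mapsto\varphi-a*\varphi$ is invertible on $L^2(0,\infty)$. The lemma gives $|\varrho*\varphi|\le\mu*|\varphi|$ for all $\varphi\in L^2$, hence $|\varrho|\le\mu$ almost everywhere.

Under the additional hypotheses of the corollary, (W) shows that $R$ is integrable. For the first assertion of the corollary we may truncate $R$ and $k$, by causality. So assume that both are integrable.

Choose $\omega_0$ so that $A_0=A-\omega_0$ generates an exponentially stable semigroup. Let $E_j$ be the inverse Laplace transform of $s^j(s-A_0)^{-j-1}$. We have $|s(s-A_0)^{-1}|\le M$ on a sector of half-angle greater than $\pi/2$ with vertex $-\omega<0$. The usual contour estimates then give
\[
|E_j(t)|\le cM^je^{-\omega t},\qquad|E_j(t)B|\le cM^jt^{-\gamma}e^{-\omega t}.
\]
Write $R=R_0+R_1$ with $R_0\in C_c^\infty(0,\infty)$ and $M\int|R_1|\le\frac12$, and set
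\[
S=\sum_{j\ge0}(-R_1)^{*j}*E_j,\qquad\hat S(s)=\big(s(1+\hat R_1(s))-A_0\big)^{-1}.
\]
Both $S$ and $SB$ are integrable. The function $Sw_0$ is continuous and vanishes at infinity, since its series converges uniformly. In terms of Laplace transforms, \eqref{e:maccamy} is equivalent to the Volterra equation
\[
w=(\delta+R)*Sw_0+a*w+b*u,\qquad a=\omega_0S-R_0'*S,\quad b=(\delta+R)*(\delta+k)*SB .
\]
This equation defines the mild solution; for $N=0$ it is the one of \cite{AB3}. If $\varrho$ is the resolvent kernel of $a$, which is locally integrable, then
\begin{equation}\label{e:w}
w=(\delta+\varrho)*(\delta+R)*Sw_0+(b+\varrho*b)*u .
\end{equation}
This has the form \eqref{e:io}, with $g=C(b+\varrho*b)$.

Finally, $I-\hat a(s)=\hat S(s)\big(s/(1+\hat N(s))-A\big)$ is invertible under \eqref{e:stable}. By (W), $\varrho$ and $g$ are integrable. If $N,k\in\cJ_\beta$, then $R\in\cJ_\beta$ by (W). Next $S,SB\in\cJ_\beta$ by the last step in the proof of Lemma~\ref{l:wiener}, applied to $M|R_1|$. Then $\varrho,g\in\cJ_\beta$ by (W) again.

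The first term in \eqref{e:w} is continuous, integrable and vanishes at infinity. For $y_d$ as in the statement we thus have $f(t)\to0$ and $V_\infty(f)\le\|f\|^2<\infty$. By S2., $u^T(t)\to0$, and \eqref{e:w} gives $w(t)\to0$. \qed

\appendix
\section{A uniform Wiener lemma}
We use the theorem of Bochner and Phillips \cite{BP}: if a periodic function with values in a unital complex Banach algebra has an absolutely convergent Fourier series and is invertible at each point, then its inverse has an absolutely convergent Fourier series. The lemma below is a version for families of the results in \cite{Ba,Ja,Ku}. We include a proof because the uniformity is essential to us.

\begin{lemma}\label{l:wiener}
Let $E$ be a separable Hilbert space, $0\le m\in L^1(\R)$ and $c>0$. Consider all integral operators $K$ on $L^2(\mathcal I;E)$, where $\mathcal I$ is any interval, such that $|K(t,s)|\le m(t-s)$ and $X=(I+K)^{-1}$ exists with $\|X\|\le c$. There is a nonnegative even $\mu\in L^1(\R)$ such that, for all of them and all $\varphi\in L^2$,
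\[
|X\varphi-\varphi|\le\mu*|\varphi|\qquad\text{a.e.}
\]
If $m\in\cJ_\beta$, one can take $\mu\in\cJ_\beta$.
\end{lemma}

\begin{proof}
\textbf{1.} Complexify, extend the kernels by zero, and split $\R$ into the intervals $(i,i+1)$. The blocks of $K$ satisfy $\|K_{ij}\|\le m_{i-j}$, where $m_n=\int_{n-1}^{n+1}m$ is summable. Let $d_n$ be the supremum of $\|X_{ij}\|$ over $i-j=n$ and over the family. A countable subfamily has the same suprema. Let $\mathbb K$ be its direct sum and $\mathbb K^{(n)}$ the $n$-th block diagonal of $\mathbb K$.

The series $I+\sum_ne^{\mathrm in\vartheta}\mathbb K^{(n)}$ converges absolutely. Its sum is the conjugate of $I+\mathbb K$ by $\operatorname{diag}(e^{\mathrm ij\vartheta})$, and so is invertible. The Fourier coefficients of the inverse are the block diagonals of $(I+\mathbb K)^{-1}$, whose norms are the $d_n$. By the Bochner--Phillips theorem, $\sum d_n<\infty$.

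\smallskip\noindent
\textbf{2.} Write $m=m'+m''$ with $m'=m\mathbf 1_{\{m\le M,\ |t|\le M\}}$, where $M$ is so large that $\int m''\le\frac12$. Split $K=K'+K''$ accordingly. Then $Z=(I+K'')^{-1}$ satisfies $|Z\varphi-\varphi|\le\nu*|\varphi|$ with $\nu=\sum_{j\ge1}(m'')^{*j}\in L^1$, and
\[
X=Z-ZK'Z+ZK'XK'Z .
\]
The kernel of $K'$ is bounded by $M$ and supported in $|t-s|\le M$. Step 1 therefore gives
\[
|K'XK'\varphi|\le\mu_0*|\varphi|,\qquad\mu_0(t)=M^2(2M+3)\sum_{|n-t|\le2M+2}d_n .
\]
We take for $\mu$ the sum of $\nu+(\delta+\nu)*(m'+\mu_0)*(\delta+\nu)$ and of its reflection.

\smallskip\noindent
\textbf{3.} Let $m\in\cJ_\beta$. We must show that $\mu_0,\nu\in\cJ_\beta$. Given $|i-j|=n\ge1$, let $Q$ be the projection on the blocks whose index is closer to $i$ than to $j$. Then $X_{ij}$ is the $(i,j)$ block of $QX-XQ=X(KQ-QK)X$. Hence $\|X_{ij}\|\le\sum d_{i-k}m_{k-l}d_{l-j}$, where the sum is over indices $k,l$ separated by the midpoint of $i$ and $j$. For these, either $|k-l|\ge n/4$, or both $|i-k|$ and $|l-j|$ are at least $n/4$. Thus $d^*(r)=\sup_{|n|\ge r}d_n$ satisfies
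\[
d^*(r)\le c_1r^{-\beta}+c_1d^*(r/4)\sum_{|n|\ge r/4}d_n .
\]
The last sum tends to $0$, so $r^\beta d^*(r)$ is bounded and $\mu_0\in\cJ_\beta$.

Finally, if a sum of $j$ variables lies in $(t,t+1)$ with $|t|\ge2$, one of them has modulus at least $|t|/(2j)$. Integrating that variable first, we get $\int_t^{t+1}(m'')^{*j}\le c_2\,j^{1+\beta}2^{-j}|t|^{-\beta}$. Summing over $j$ shows that $\nu\in\cJ_\beta$.
\end{proof}

\end{document}
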